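# SOLVABILITY AT ALL ORDERS FOR UNDISCOUNTED MARKOVIAN DECISION PROCESSES WITH COMPACT ACTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *For a multichain semi-Markovian decision process with finitely many states, compact action sets and continuous data, Schweitzer proved that the gain and value equations are solvable exactly when a maximal-gain policy exists and the biases of such policies are bounded above. We extend this criterion to the nested equations of every order. We then show that the bound is almost always superfluous: for almost every shift of the rewards by state-dependent constants, the existence of a maximal-gain policy makes the equations of all orders solvable. We also characterize the transition laws that give solvability for every continuous reward. In discrete time with $N\ge2$ states, all orders are solvable if and only if some policy is optimal to order $N-2$, and this order cannot be lowered. The first two results extend to max-min problems in which the maximizer has finitely many actions, with stationary saddle points in place of optimal policies.*

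Keywords: Markovian decision processes; nested functional equations; sensitive optimality.

## 1. INTRODUCTION

The sensitive optimality criteria for a stationary semi-Markovian decision process on the states $1,\dots,N$ lead to the nested functional equations [4, 12, 14]:

$$v_i^{(m)}=\max_{k\in L(m-1;i)}\Big[c_i^{k(m)}+\sum_jP_{ij}^kv_j^{(m)}\Big],\qquad 1\le i\le N,\quad m\ge-1,\tag{1.1}$$

where $c_i^{k(-1)}=0$ and

$$c_i^{k(m)}=q_i^{k(m)}+\sum_{l=1}^{m+1}\sum_jS_{ij}^{k(l)}v_j^{(m-l)},\qquad m\ge0.\tag{1.2}$$

Here $L(-2;i)=K(i)$ is the action set in state $i$, and $L(m;i)$ is the set of maximizers in (1.1). The series $q_i^k(\alpha)=\sum_m q_i^{k(m)}\alpha^m$ and $S_{ij}^k(\alpha)=\sum_l S_{ij}^{k(l)}\alpha^l$ expand the discounted one-step reward and transition kernel in the interest rate $\alpha$. They are treated as formal series. Put $P=S^{(0)}$, $H=-S^{(1)}$ and $T_i^k=\sum_jH_{ij}^k$. We assume throughout:

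$$K(i)\text{ is a non-empty compact metric space, and all coefficients are continuous in }k,\tag{1.3a}$$

$$P_{ij}^k\ge0,\qquad \sum_jP_{ij}^k=1,\qquad H_{ij}^k\ge0,\tag{1.3b}$$

$$H_{ij}^k=0\text{ if }P_{ij}^k=0,\qquad T_i^k\ge T_{\min}>0.\tag{1.3c}$$

The equations with $-1\le m\le r$ form the system $E(r)$. It involves only finitely many coefficients; if the others are not given, set them to zero. The system $E(0)$ is the usual pair of equations for the gain $g=v^{(-1)}$ and the relative values $v^{(0)}$. By *discrete time* we mean the case $q_i^k(\alpha)=q_i^k/(1+\alpha)$, $S_{ij}^k(\alpha)=P_{ij}^k/(1+\alpha)$.

Schweitzer [12, theorem 1] proved that $E(0)$ is solvable if and only if a maximal-gain policy exists and the bias vectors of these policies are uniformly bounded above. For $r\ge1$ he gave a sufficient condition, namely continuity of the number of subchains as a function of the policy. We ask what the exact condition is at order $r$, and how often the bound is really needed.

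Call a policy *optimal to order $r$* if it successively maximizes the Laurent coefficients of orders $-1,\dots,r$ of its discounted value (see section 2). Two kinds of failure can occur at any order.

EXAMPLES: Fix $M\ge0$ and work in discrete time with the $M+2$ states $s,z,1,\dots,M$.

- State $z$ is absorbing, with reward $0$.
- State $j\in\{1,\dots,M\}$ pays $(-1)^j\binom Mj$ and moves to $j+1$, where $M+1$ stands for $s$.
- In state $s$, action $k\in[0,1]$ pays $a(k)$. It moves to state $1$ (which is $s$ if $M=0$) with probability $a(k)$, moves to $z$ with probability $b(k)$, and otherwise stays at $s$.

With $\beta=1/(1+\alpha)$, the discounted values satisfy $v_1=(1-\beta)^M-1+\beta^Mv_s$, and therefore

$$v_s=\frac{a\,(1-\beta)^M}{\alpha+b+a(1-\beta^M)}.\tag{1.4}$$

This is $(a/b)\alpha^M+O(\alpha^{M+1})$ if $b>0$, and is $0$ if $a=b=0$. In both cases below, every policy is thus optimal to order $M-1$.

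*Example 1:* $a=k/2$, $b=k^2/2$. The coefficient of order $M$ is $1/k$ for $k>0$, which is unbounded.

*Example 2:* $a=k(1-k)/2$, $b=k/2$. That coefficient is $1-k$ for $k>0$ and $0$ for $k=0$. It is bounded but has no maximum.

Our main result, theorem 1, has three parts.

1. $E(r)$ is solvable if and only if policies optimal to order $r-1$ exist and their biases of order $r$ are bounded above. The case $r=0$ is Schweitzer's theorem.
2. If such policies exist and all have the same number of subchains, the bound holds automatically and every order is solvable.
3. For almost every shift of the rewards by state-dependent constants, the existence of a maximal-gain policy is by itself necessary and sufficient for solvability at all orders.

Theorem 2 determines the transition laws that give solvability for every continuous reward. There is one condition for order $0$ and a single stronger one for all higher orders. Theorem 3 shows that in discrete time the hierarchy ends exactly at order $N-2$. Theorem 4 extends parts 1 and 3 to max-min problems with finitely many actions for the maximizer.

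We close this section with the relation to earlier work. For finite action sets all orders are solvable [4, 8, 14]. For compact action sets, the higher-order existence results we know of [3, 12, 13] are sufficient conditions imposed on all policies. The closest recent work is that of Wang and Atia [15, theorem 5.2], who extend Schweitzer's criterion to discrete-time robust problems. Their criterion is of order $0$ and retains the bound on the biases.

Reward perturbations have been used to prove generic *uniqueness* of optimal measures, policies and biases where existence is already known [1, 6, 7]. We borrow that device to prove existence. Part 1 of theorem 1 reduces $E(r)$ to a problem of order $0$ and then follows the policy iteration argument of [12]. The main new step in theorem 1 is the compactness argument for part 2. Other borrowed ideas are credited where they are used.

## 2. NOTATION AND PRELIMINARIES

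Vector inequalities are componentwise, and $P_i^kx=\sum_jP_{ij}^kx_j$. A *policy* is an element $f$ of $K=\prod_iK(i)$. We put $L(m)=\prod_iL(m;i)$, and write $P(f)$, $H(f)$, $T(f)$, $c(f)^{(m)}$, etc. for the arrays selected by $f$. The argument $f$ is dropped when it is clear.

Let $n(f)$ be the number of subchains (recurrent classes) of $P(f)$. For a subchain $C$, let the row vector $\pi(f,C)$ be its equilibrium distribution, and let the column vector $\varphi(f,C)$ hold the probabilities of absorption in $C$. Put

$$P^*=\sum_C\varphi(f,C)\pi(f,C),\qquad G=\sum_C\frac{\varphi(f,C)\pi(f,C)}{\pi(f,C)T(f)},\qquad Z=(I-P+P^*)^{-1}.$$

The matrix $G(f)$ is non-negative and has rank $n(f)$. We use three standard facts.

- If $y\ge Py$, then $y\ge P^*y$, and on each subchain $y$ is constant and equal to $Py$.
- For a given $b$, the equations $y=Py$, $x=b-Hy+Px$ are solvable. They force $y=Gb$, and they determine $x$ up to a $P$-invariant vector; one choice is $x=Z(b-Hy)$.
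- Let $Q:\mathbb R^N\to\mathbb R^N$ be isotone and commute with the addition of constants. If $Qx^-\ge x^-$ and $Qx^+\le x^+$ for some $x^-,x^+$, then $Q$ has a fixed point. Indeed $Q$ is continuous, we may shift so that $x^-\le x^+$, and the iterates of $x^-$ then increase to a limit.

A *string* is a finite or infinite sequence of vectors $v=(v^{(-1)},v^{(0)},\dots)$. The *defects* of action $k$ in state $i$, relative to $v$, are

$$\Delta_i^{k(m)}=c_i^{k(m)}+P_i^kv^{(m)}-v_i^{(m)}.$$

A real sequence is called *positive* or *negative* according to the sign of its first non-zero term. Thus $v$ solves $E(r)$ if and only if, in every state, no action has a positive defect sequence $(\Delta^{(-1)},\dots,\Delta^{(r)})$ and some action has a zero one. The actions with zero defects then form the compact set $L(r;i)$.

Suppose $f$ has zero defects through order $m$ relative to $v$. Adding a $P$-invariant vector $y$ to $v^{(m)}$ preserves this property and changes $c(f)^{(m+1)}$ by $-Hy$. By the second fact, the next defect can be made zero exactly when $y=Gc(f)^{(m+1)}$. Starting from $v^{(-1)}=0$, we obtain a unique infinite string $v(f)$ relative to which all defects of $f$ vanish. Its terms are the Laurent coefficients of the value of $f$. Moreover, for $v$ as above,

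$$v(f)^{(l)}=v^{(l)}\quad(l<m),\qquad v(f)^{(m)}=v^{(m)}+G(f)c(f)^{(m+1)}.\tag{2.1}$$

The gain of $f$ is $g(f)=v(f)^{(-1)}=G(f)q(f)^{(0)}$. Its *bias of order $r\ge0$* is

$$w(f)^{(r)}=[I-P(f)^*]\,v(f)^{(r)}.$$

This depends only on the coefficients that occur in $E(r)$, and $w(f)^{(0)}$ is the bias vector of [12].

We need the following continuity property (see [10] and [12, section 5]):

$$f_t\to f\text{ and }n(f_t)=n(f)\quad\text{imply}\quad v(f_t)^{(m)}\to v(f)^{(m)}\text{ for all }m.\tag{2.2}$$

To see it, let $\Pi$ be a limit point of $P(f_t)^*$. It is a projection of trace $n(f)$ with $P(f)\Pi=\Pi P(f)=\Pi$. So $P(f)^*-\Pi$ is a projection of trace $0$, and $\Pi=P(f)^*$. Hence $Z$ and $G=(P^*HP^*+I-P^*)^{-1}P^*$ converge, and so does the recursion defining $v(f)$.

Let $V_r(f)=(v(f)^{(-1)},\dots,v(f)^{(r)})$. For strings of equal length, write $V\prec V'$ if $V\ne V'$ and the first non-zero vector of $V'-V$ is $\ge0$. This is a strict partial order. The policies *optimal to order $r$* form the set

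$$F_r=\{f\in K:\ V_r(f')\preceq V_r(f)\text{ for all }f'\in K\}.$$

These sets decrease with $r$. The set $F_{-1}$ consists of the maximal-gain policies, and $F_0$ of the bias-optimal ones.

The next two lemmas are versions of the usual comparison and improvement arguments [4, 14].

**LEMMA 1:** *Let $r\ge0$. If, relative to $v$, the defect sequence of $f$ through order $r$ is negative or zero in every state, then $V_{r-1}(f)\preceq(v^{(-1)},\dots,v^{(r-1)})$. The same holds with both signs reversed.*

*Proof:* Let $m\le r-1$ and suppose $v(f)^{(l)}=v^{(l)}$ for $l<m$. Put $y=v^{(m)}-v(f)^{(m)}$ and $z=v^{(m+1)}-v(f)^{(m+1)}$. The defects of $f$ vanish below order $m$, and

$$\Delta^{(m)}=(P-I)y,\qquad \Delta^{(m+1)}=(P-I)z-Hy.$$

Thus $y\ge Py$. On a subchain $C$, it follows that $y$ equals a constant $y_C$ and $\Delta^{(m)}=0$, so $\Delta^{(m+1)}\le0$ there. Multiplying by $\pi(f,C)$ and using (1.3c) gives $y_C\ge0$. Hence $y\ge P^*y\ge0$. The reversed statement has the same proof. □

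**LEMMA 2:**

(a) *If $v$ solves $E(r)$, $r\ge0$, then every $f\in L(r)$ lies in $F_{r-1}$ and has $V_{r-1}(f)=(v^{(-1)},\dots,v^{(r-1)})$.*

(b) *If $V_r(f)$ does not solve $E(r)$, $r\ge-1$, then $V_r(f)\prec V_r(f')$ for some $f'$. In particular, $V_r(f)$ solves $E(r)$ when $f\in F_r$.*

(c) *If $K$ is finite, some policy is optimal to all orders.*

*Proof:* Part (a) follows from (2.1) and lemma 1.

For (b), some action has a positive defect sequence through order $r$ relative to $v(f)$. Substitute it into $f$ to get $f'$. Lemma 1, applied to the string $V_{r+1}(f)$, gives $V_r(f)\preceq V_r(f')$. Equality would make the defects of that action vanish through order $r$.

For (c), a $\prec$-maximal $V_{r+1}(f)$ solves $E(r+1)$ by (b). So the decreasing finite sets $F_r$ are non-empty by (a). □

Consequently,

$$E(r+1)\text{ solvable}\ \Longrightarrow\ F_r\ne\varnothing\ \Longrightarrow\ E(r)\text{ solvable}.\tag{2.3}$$

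## 3. MAIN RESULT

**THEOREM 1:** *Assume (1.3) and let $r\ge0$.*

1. *$E(r)$ is solvable if and only if*
$$F_{r-1}\ne\varnothing,\tag{3.1}$$
$$\{w(f)^{(r)}:\ f\in F_{r-1}\}\text{ is bounded above}.\tag{3.2}$$

2. *If (3.1) holds and $n(f)$ is constant on $F_{r-1}$, then some policy is optimal to all orders, and $E(s)$ is solvable for every $s$.*

3. *Replace $q_i^{k(0)}$ by $q_i^{k(0)}+\theta_i$. There is a Lebesgue null set $\Theta\subset\mathbb R^N$, depending only on $q^{(0)}$, $P$ and $H$, such that the following are equivalent for $\theta\notin\Theta$: a maximal-gain policy exists; $E(0)$ is solvable; $E(s)$ is solvable for every $s$; some policy is optimal to all orders.*

*Proof:* We begin with a reduction, valid under (3.1). Fix $f_0\in F_{r-1}$. By lemma 2(b), $u=V_{r-1}(f_0)$ solves $E(r-1)$. Let $L=L(r-1)$ and $c=c^{(r)}$ be computed from $u$. Then $(u,x)$ solves $E(r)$ exactly when $x=Qx$, where

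$$(Qx)_i=\max_{k\in L(r-1;i)}[c_i^k+P_i^kx].$$

By (2.1), a policy $f\in L$ has the same coefficients as $f_0$ below order $r-1$, and $v(f)^{(r-1)}=u^{(r-1)}+G(f)c(f)$. Optimality of $f_0$ therefore gives

$$\pi(f,C)c(f)\le0\qquad\text{for every }f\in L\text{ and every subchain }C\text{ of }f.\tag{3.3}$$

Call $C$ *critical* if equality holds. Every member of $F_{r-1}$ has the string $u$, and so lies in $L$. Hence

$$F_{r-1}=\{f\in L:\text{ all subchains of }f\text{ are critical}\}.\tag{3.4}$$

For $f\in F_{r-1}$, the bias $w(f)^{(r)}$ is the unique solution of $w=c(f)+P(f)w$, $P(f)^*w=0$.

*Part 1.* Let $v$ solve $E(r)$. By lemma 2(a), (3.1) holds and $v=(u,x)$ with $x=Qx$. For $f\in F_{r-1}$, the vector $y=x-w(f)^{(r)}$ satisfies $y\ge P(f)y$. So $y\ge P(f)^*y=P(f)^*x$, which gives $w(f)^{(r)}_i\le x_i-\min_jx_j$. This is (3.2).

Conversely, assume (3.1) and (3.2), and start from $f_0$. Given $f_t\in F_{r-1}$, put $x_t=w(f_t)^{(r)}$ and $d=Qx_t-x_t\ge0$. Choose $f_{t+1}\in L$ attaining $Qx_t$, keeping $f_t(i)$ wherever $d_i=0$.

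On a subchain $C$ of $f_{t+1}$, (3.3) gives $\pi(f_{t+1},C)d=\pi(f_{t+1},C)c(f_{t+1})\le0$. So $d=0$ on $C$, and $C$ is a subchain of $f_t$ on which the two policies agree. Thus $f_{t+1}\in F_{r-1}$ by (3.4), and $y=x_{t+1}-x_t$ vanishes on the subchains of $f_{t+1}$. Since $y=d+P(f_{t+1})y$, we get $y=\sum_{l\ge0}P(f_{t+1})^ld\ge d$. In other words,

$$x_{t+1}\ge Qx_t\ge x_t.$$

By (3.2) the $x_t$ converge, and their limit is a fixed point of $Q$.

*Part 2.* Let $n(f)=\nu$ on $F_{r-1}$, and write $x(f)=v(f)^{(r)}$. We shall show that

$$A=\{f\in F_{r-1}:\ x(f)\ge x(f_0)\}$$

is compact. (The set $F_{r-1}$ itself need not be closed.) For $f\in F_{r-1}$, the equations of orders $r$ and $r+1$ for $f$ give

$$x(f)=c(f)+P(f)x(f),\qquad \pi(f,C)H(f)x(f)=\pi(f,C)b(f).\tag{3.5}$$

Here $b(f)=q(f)^{(r+1)}+\sum_{l=2}^{r+2}S(f)^{(l)}u^{(r+1-l)}$ is bounded on $K$.

Let $f_t\in A$, $t\ge1$, converge to $f$; then $f\in L$. After passing to a subsequence, the $P(f_t)$ have a common pattern of positive entries, which contains that of $P(f)$. They then have common subchains $C_1,\dots,C_\nu$, and we may assume $\pi(f_t,C_h)\to\pi_h$ for each $h$.

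*Step 1: the critical subchains of $f$.* Each $\pi_h$ is $P(f)$-invariant, is carried by $C_h$, and satisfies $\pi_hc(f)=0$. By (3.3) it is a mixture of equilibrium distributions of critical subchains of $f$ inside $C_h$. So $f$ has at least $\nu$ critical subchains.

Consider the policy equal to $f$ on all critical subchains of $f$ and to $f_0$ elsewhere. Each of its subchains is a critical subchain of $f$ or a subchain of $f_0$. By (3.4) it lies in $F_{r-1}$, so it has $\nu$ subchains. Hence $f$ has exactly $\nu$ critical subchains $D_h\subset C_h$, and $\pi_h=\pi(f,D_h)$.

*Step 2: a bound at one state of each $D_h$.* By (1.3c) there is $j_h\in D_h$ with $[\pi_hH(f)]_{j_h}>0$. By (3.5), the numbers

$$\pi(f_t,C_h)H(f_t)\,[x(f_t)-x(f_0)]$$

are bounded in $t$. Each is a sum of non-negative terms, because $f_t\in A$. So $x(f_t)$ is bounded on $J=\{j_1,\dots,j_\nu\}$.

*Step 3: $f$ has no other subchain.* Suppose $i$ lies in a non-critical subchain $D$ of $f$. The set $J$ meets every subchain of $f_t$, so under $f_t$ it is reached from $i$ with probability one. Let the row vector $\mu_t$ count the expected visits to each state before entry into $J$, and let $\lambda_t$ be the distribution of the entry state. With $e_i$ the $i$-th unit row vector, $\mu_t[I-P(f_t)]=e_i-\lambda_t$. So (3.5) gives

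$$x(f_t)_i=\mu_tc(f_t)+\lambda_tx(f_t).\tag{3.6}$$

The last term is bounded by step 2. Under $f$ the chain never leaves $D$, which is disjoint from $J$. Since $P(f_t)\to P(f)$, the total mass $|\mu_t|$ tends to infinity.

Along a subsequence, $\mu_t/|\mu_t|$ therefore converges to a $P(f)$-invariant distribution $\mu$ that vanishes on $J$. This $\mu$ charges only non-critical subchains, so $\mu c(f)<0$. By (3.6), $x(f_t)_i\to-\infty$ along that subsequence, contradicting $f_t\in A$.

Thus $f\in F_{r-1}$ by (3.4). By (2.2), every $v(\cdot)^{(m)}$ is continuous on $F_{r-1}$. Hence $f\in A$, and $A$ is compact.

*Step 4: conclusion.* Fix $s\ge r$. Choose $f\in A$ that lexicographically maximizes the continuous functions $\sum_iv(f)_i^{(m)}$, $m=r,\dots,s$; this device is from [11].

Suppose $V_s(f)\prec V_s(f')$. Since $f\in F_{r-1}$, the first difference occurs at an order $\ge r$. Then $f'\in A$ and $f'$ has lexicographically larger sums, which is impossible. By lemma 2(b), $V_s(f)$ solves $E(s)$.

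So all orders are solvable. By (2.3) the sets $F_s$, $s\ge r$, are non-empty. They are decreasing closed subsets of $A$, and hence have a common point.

*Part 3.* After the shift, the gain of $f$ is $g(f)+G(f)\theta$. Both $g(f)$ and $G(f)$ are bounded on $K$, so

$$\gamma_i(\theta)=\sup_{f\in K}[g(f)+G(f)\theta]_i$$

is a finite convex function. Let $\Theta$ be the null set on which some $\gamma_i$ is not differentiable.

Let $\theta\notin\Theta$ and let $f$ be maximal-gain at $\theta$. Row $i$ of $G(f)$ is a subgradient of $\gamma_i$ at $\theta$, so it is the gradient. All maximal-gain policies therefore have the same matrix $G(f)$, and hence the same $n(f)=\operatorname{rank}G(f)$. If one exists, part 2 applies with $r=0$. The remaining implications follow from (2.3). □

REMARKS ON THEOREM 1:

1. Part 2 restricts only the optimal policies. For instance, all orders are solvable if there is exactly one maximal-gain policy, or if maximal-gain policies exist and are all unichain.

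2. Example 1 with $M=0$ shows that the exceptional set in part 3 is needed. The hypothesis that a maximal-gain policy exists is also needed: example 1 of [12] has no such policy for any small $\theta$.

## 4. OTHER EXISTENCE CONDITIONS

We now fix the action sets and the coefficients $S^{(l)}$, and ask for solvability for *every reward*, that is, for every choice of continuous coefficients $q^{(m)}$.

We use the familiar decomposition into communicating sets [2, 9]. For $i\in C$, an action *stays in* $C$ if $\sum_{j\in C}P_{ij}^k=1$. A non-empty set $C$ is an *end component* if each of its states has an action staying in $C$, and the possible transitions of these actions make $C$ strongly connected.

The union of two intersecting end components is an end component, so the maximal ones are disjoint. Every subchain of every policy lies in a maximal one. For $i$ in a maximal end component $C$, put $\varepsilon_i(k)=\sum_{j\notin C}P_{ij}^k$.

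**THEOREM 2:** *Assume (1.3).*

1. *$E(0)$ is solvable for every reward if and only if*
$$\text{the positive values of the functions }\varepsilon_i\text{ are bounded away from }0.\tag{4.1}$$

2. *The following are equivalent:*

   (a) *$n(f)$ is continuous on $K$;*

   (b) *$E(r)$ is solvable for every $r$ and every reward;*

   (c) *$E(1)$ is solvable for every reward;*

   (d) *a bias-optimal policy exists for every reward.*

*Proof of part 1: Necessity.* Take $q_i^{k(0)}=\sqrt{\varepsilon_i(k)}$ on the maximal end components, and $0$ elsewhere. Every policy has gain $0$. By lemma 2(a), a solution of $E(0)$ has $g=0$, and its values $x=v^{(0)}$ satisfy $x_i\ge q_i^{k(0)}+P_i^kx$ for all $i,k$.

From a state minimizing $x$ on a maximal end component, staying actions lead only to other minimizers. So $x$ is constant on that component. It follows that

$$\sqrt{\varepsilon_i(k)}\le\varepsilon_i(k)\,\big(\max_jx_j-\min_jx_j\big),$$

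which implies (4.1).

*Sufficiency.* Call *blocks* the maximal end components and the singletons formed by the remaining states. A pair $(i,k)$ is an *exit* of the block containing $i$, unless that block is an end component and $k$ stays in it. By (4.1), the exits of each block form a compact set.

Every non-empty family of blocks contains a block all of whose exits, if any, leave the union of the family with positive probability. Otherwise, choose for each block of the family an exit confined to the union, and take a subfamily that is closed and strongly connected under these exits. Its union is an end component. It is therefore a single maximal end component, and the chosen exit stays in it, a contradiction.

Applying this repeatedly, number the blocks so that every exit of $B_t$ reaches $B_1\cup\dots\cup B_{t-1}$ with positive probability. By compactness this probability is at least $2\eta$, for some $\eta\in(0,\frac12]$. Put $\ell_i=1-\eta^t$ for $i\in B_t$. Then $P_i^k\ell=\ell_i$ for staying actions, while for every exit of $B_t$,

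$$P_i^k\ell\le1-2\eta^t\le\ell_i-\eta^N.\tag{4.2}$$

On each maximal end component $C$ there are a scalar $\gamma_C$ and a vector $h$ with

$$h_i=\max_{k\text{ staying in }C}\,[q_i^{k(0)}-\gamma_CT_i^k+P_i^kh],\qquad i\in C.\tag{4.3}$$

This is the semi-Markov form of Bather's theorem on communicating systems [2]. It can be deduced from the following result of [5]. Let $\Phi$ be isotone and commute with the addition of constants. Draw an arc from $i$ to $j$ when $\Phi(te_j)_i\to\infty$ as $t\to\infty$. If the resulting graph is strongly connected, then $\Phi h-h$ is constant for some $h$. Apply this on $C$ to

$$\Phi(x)_i=x_i+T_{\min}\max_{k\text{ staying in }C}\frac{q_i^{k(0)}+P_i^kx-x_i}{T_i^k}.$$

Set $h=0$ outside the end components.

Now consider, for vectors $g$ that are constant on blocks, the equations

$$g_B=\max\Big\{\gamma_B,\ \max_{(i,k)\text{ an exit of }B}P_i^kg\Big\},\tag{4.4}$$

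where undefined terms are omitted. By (4.2), the right side is a contraction in the norm $\max_i|g_i|/\ell_i$. So (4.4) has a solution $g$, and this $g$ solves $E(-1)$. It remains to find a fixed point of

$$(Qx)_i=\max_{k\in L(-1;i)}[q_i^{k(0)}-H_i^kg+P_i^kx].$$

For large $\lambda$, the vector $x^+=h+\lambda\ell$ satisfies $Qx^+\le x^+$. For exits this follows from (4.2). For staying actions it follows from (4.3), because $H_i^kg=g_CT_i^k\ge\gamma_CT_i^k$.

Next define a policy $f$. In an end component with $g_C=\gamma_C$, use maximizers of (4.3). In any other block, use an exit $(i,k)$ attaining (4.4). In the remaining states of that block, use staying actions that move along a shortest path to $i$ with positive probability.

Then $f\in L(-1)$. Its subchains lie in components of the first kind and have gain $\gamma_C=g_C$. Since $P(f)g=g$, we get $g(f)=g$. So $x^-=w(f)^{(0)}$ satisfies $Qx^-\ge x^-$, and $Q$ has a fixed point.

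*Proof of part 2:* That (a) implies (b) is [12, theorem 3]. It also follows from (2.2) and the lexicographic maximization of step 4, carried out over $K$ from order $-1$. By (2.3), (b) implies (c) and (c) implies (d). We assume that (a) fails and construct a reward with $F_0=\varnothing$.

There is a sequence $f_t\to f$ with $n(f_t)\ne n(f)$ whose matrices have a common pattern of positive entries, containing that of $P(f)$. Subchains of $f_t$ are closed under $P(f)$, so $n(f_t)<n(f)$. Pass from $f$ to $f_1$ one state at a time. The number of subchains falls at some step, say in state $i$.

Rename as $f$ the policy just before that step, and put $k_t=f_t(i)$, so that $k_t\to f(i)$. From now on let $f_t$ denote $f$ with $k_t$ substituted in state $i$. The number of subchains depends only on the pattern, so $n(f_t)<n(f)$ for all $t$. The subchains not containing $i$ are the same for $f$ and $f_t$. Hence $i$ lies in a subchain $C$ of $f$, and $i$ is transient under $f_t$.

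Let $x_j$ be the probability of ever visiting $i$ from $j$ under $f$. Thus $x=1$ on $C$ and $x=0$ on the other subchains of $f$. Put $\rho(k)=1-P_i^kx\ge0$. Then $\rho(k_t)>0$ is the probability of never returning to $i$ under $f_t$. With $Y=\{f(i),k_1,k_2,\dots\}$, define

$$d_i^k=\operatorname{dist}(k,f(i))\,[\rho(k)+\operatorname{dist}(k,Y)],\qquad d_j^k=\operatorname{dist}(k,f(j))\quad(j\ne i).$$

These functions are continuous and non-negative, and they vanish only at the actions of $f$. Take the reward

$$q_j^{k(0)}=x_j-P_j^kx-d_j^k,\qquad q^{(m)}=0\quad(m\ge1).$$

Every policy $f'$ has gain $-G(f')d(f')\le0$, and $f$ has gain $0$. So $F_{-1}$ consists of the policies for which $d$ vanishes on all subchains.

For $f'\in F_{-1}$, put $y=v(f')^{(0)}$. Its equations of orders $0$ and $1$ give $y-x=-d+P(y-x)$, and $\pi Hy=0$ on each subchain. Hence

$$v(f')^{(0)}=x-G(f')H(f')x-\sum_{l\ge0}P(f')^ld(f').\tag{4.5}$$

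On the subchains of $f_t$, both $x$ and $d$ vanish. So $f_t\in F_{-1}$, and

$$v(f_t)_i^{(0)}=1-d_i^{k_t}/\rho(k_t)=1-\operatorname{dist}(k_t,f(i))\to1.$$

On the other hand, (4.5) gives $v(f')_i^{(0)}\le1$ for all $f'\in F_{-1}$. Equality would require $d(f')=0$ at every state reachable from $i$, and so $f'=f$ on $C$. But then $[G(f')H(f')x]_i=1$ and $v(f')^{(0)}_i=0$. The supremum $1$ is not attained, so $F_0=\varnothing$. □

REMARKS ON THEOREM 2:

1. Part 2 shows that the continuity hypothesis of [12, theorem 3] cannot be weakened by any condition on the transition law alone.

2. Condition (4.1) is strictly weaker than continuity of $n(f)$. Let state 1 move to state 2 with any chosen probability $k\in[0,1]$, and let state 2 choose between staying and returning. There are no exits, but $n(f)$ is discontinuous.

3. Dividing $q(\alpha)$ by $1+\alpha$ changes neither $q^{(0)}$ nor the sets $F_r$. So in discrete time the theorem holds with "every reward" meaning every continuous $q_i^k$.

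## 5. HIGHER-ORDER CRITERIA IN DISCRETE TIME

For general data, no finite order decides all the others. Indeed, multiplying $q(\alpha)$ by $\alpha^r$ in example 1 with $M=0$ gives a two-state problem whose first unsolvable system is $E(r)$. Discrete time is different.

**THEOREM 3:** *In discrete time with $N\ge2$ states, and under (1.3), the following are equivalent:*

(a) *$F_{N-2}\ne\varnothing$;*

(b) *$E(N-1)$ is solvable;*

(c) *$E(r)$ is solvable for every $r$;*

(d) *some policy is optimal to all orders.*

*For each $N$, none of the following implications can be reversed:*

$$F_{N-2}\ne\varnothing\Rightarrow E(N-2)\text{ solvable}\Rightarrow F_{N-3}\ne\varnothing\Rightarrow\dots\Rightarrow E(0)\text{ solvable}\Rightarrow F_{-1}\ne\varnothing.$$

*Proof:* By (2.3), the equivalence reduces to showing that (a) implies (d).

Replacing $\Delta^{(m)}$ by $\delta^{(m)}=\Delta^{(m)}+\Delta^{(m-1)}$, with $\Delta^{(-2)}=0$, does not change the sign of any defect sequence. In discrete time,

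$$\delta_i^{k(m)}=P_i^kv^{(m)}-v_i^{(m)}-v_i^{(m-1)},\qquad m\ge1.\tag{5.1}$$

Let $f\in F_{N-2}$ and $u=v(f)$. By lemma 2(b), $u$ solves $E(N-2)$. By (5.1), $P(f)^*u^{(m)}=0$ and $u^{(m+1)}=-Z(f)u^{(m)}$ for $m\ge0$. Let

$$W=\operatorname{span}\{\mathbf 1,u^{(1)},\dots,u^{(N-2)}\},$$

where $\mathbf 1$ is the vector of ones. For $k\in L(N-2;i)$, (5.1) shows that the row $P_i^k-P_i^{f(i)}$ annihilates $W$.

*Case 1: $\dim W<N-1$.* Here we follow Miller and Veinott [8]. Applying $P(f)^*$ to a linear relation among the generators shows that $\mathbf 1$ does not occur in it. So some $u^{(j)}$, $1\le j\le N-2$, lies in the span of $u^{(1)},\dots,u^{(j-1)}$. Repeated multiplication by $-Z(f)$ puts every $u^{(m)}$, $m\ge1$, in $W$.

All defects of the actions in $L(N-2;i)$ therefore vanish. The other actions already have negative defect sequences. So $u$ solves every $E(r)$, and $f$ is optimal to all orders by lemma 2(a).

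*Case 2: $\dim W=N-1$.* The rows $P_i^k$, $k\in L(N-2;i)$, now form a compact subset of a line. Choose $a_i,b_i\in L(N-2;i)$ whose rows are its end points.

By lemma 2(c), the finite problem with action sets $\{f(i),a_i,b_i\}$ has a policy $f'$ that is optimal in it to all orders. Its string $v(f')$ solves all the equations of that problem. Also $V_{N-2}(f')=V_{N-2}(f)$, since $f$ is available there and lies in $F_{N-2}$.

Relative to $v(f')$, the actions outside $L(N-2;i)$ thus have negative defect sequences. For $k\in L(N-2;i)$, the defects vanish through order $N-2$. By (5.1), the sequence $(\delta_i^{k(m)})_{m\ge N-1}$ is a convex combination of the corresponding sequences for $a_i$ and $b_i$. Each of those is negative or zero, and hence so is the combination. So $v(f')$ solves every $E(r)$, and $f'$ is optimal to all orders.

For the last assertion, take $0\le M\le N-2$ in examples 1 and 2, and add isolated absorbing states to reach $N$ states. In both examples $F_{M-1}=K$, and $w(f)^{(M)}=v(f)^{(M)}$ because time is discrete. By theorem 1, $E(M)$ is unsolvable in example 1. It is solvable in example 2, although there $F_M=\varnothing$. □

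REMARK: Condition (d) is Blackwell optimality among stationary policies, in the following sense: for each $f'$, the discounted value of $f$ dominates that of $f'$ on an interval of small $\alpha>0$ that may depend on $f'$.

Indeed, if $f$ is optimal to all orders, the defect series $\Delta(f',\alpha)$ relative to $v(f)$ converges and is $\le0$ for small $\alpha$. The difference of the two values is $-[I-S(f',\alpha)]^{-1}\Delta(f',\alpha)\ge0$. The converse is immediate. So such a policy exists exactly when $F_{N-2}\ne\varnothing$.

## 6. MAX-MIN PROBLEMS

Suppose that in state $i$ a maximizer chooses $a$ from a finite set $A(i)$. A minimizer then observes $a$ and chooses $k$ from a compact set $K(i,a)$. The coefficients depend on $(a,k)$ and satisfy (1.3). The system $E(r)$ now reads

$$\operatorname*{lexmax}_{a\in A(i)}\ \operatorname*{lexmin}_{k\in K(i,a)}\big(\Delta_i^{ak(-1)},\dots,\Delta_i^{ak(r)}\big)=0,\qquad1\le i\le N.$$

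In discrete time, $E(0)$ includes the robust Bellman system of [15].

Stationary strategies are selections $\sigma(i)\in A(i)$ and $\tau(i,a)\in K(i,a)$. Call $(\sigma,\tau)$ a *saddle of order $m$* if

$$V_m(\sigma',\tau)\preceq V_m(\sigma,\tau)\preceq V_m(\sigma,\tau')\qquad\text{for all }\sigma',\tau'.$$

Fixing either strategy leaves a one-player problem. The previous results apply to it, after a change of sign in the minimizer's case.

**THEOREM 4:** *Under the assumptions of this section:*

1. *For $r\ge0$, $E(r)$ is solvable if and only if there is a saddle $(\sigma,\tau)$ of order $r-1$ for which $w(\sigma,\tau')^{(r)}$ is bounded below over all $\tau'$ with $V_{r-1}(\sigma,\tau')=V_{r-1}(\sigma,\tau)$.*

2. *Add $\theta_i$ to all rewards of order $0$ in state $i$. For almost every $\theta\in\mathbb R^N$, the following are equivalent: a saddle of order $-1$ exists; $E(0)$ is solvable; $E(r)$ is solvable for every $r$.*

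*Proof: Part 1.* The argument follows [15], with theorem 1 in place of Schweitzer's theorem. Given a solution, let $\tau$ attain all the inner minima and $\sigma$ all the outer maxima. The same string solves the minimizer's system against $\sigma$ and the maximizer's system against $\tau$. Lemma 2(a) and theorem 1 give the saddle and the bound.

Conversely, put $u=V_{r-1}(\sigma,\tau)$. Theorem 1 gives a solution $(u,x^-)$ of the minimizer's system against $\sigma$. It also gives a solution $(u,x^+)$ of the maximizer's system against $\tau$, where (3.2) holds by finiteness.

Consider defects through order $r-1$ relative to $u$. Their lexicographic minimum over $K(i,a)$ is negative or zero for every $a$, as the choice $\tau(i,a)$ shows, and it is zero for $a=\sigma(i)$. Let $A'(i)$ be the set of $a$ for which it is zero, and let $K'(i,a)$ be the set of minimizers. Then $\sigma(i)\in A'(i)$, and $\tau(i,a)\in K'(i,a)$ for $a\in A'(i)$. So the operator

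$$(Qx)_i=\max_{a\in A'(i)}\ \min_{k\in K'(i,a)}[c_i^{ak(r)}+P_i^{ak}x]$$

satisfies $Qx^-\ge x^-$ and $Qx^+\le x^+$. It has a fixed point $x$, and $(u,x)$ solves $E(r)$.

*Part 2.* Discard the null sets given by theorem 1 for the minimizer's problems against the finitely many $\sigma$. By part 1, we need only show that a saddle $(\sigma_0,\tau_0)$ of order $-1$ makes every $E(r)$ solvable. Let $g$ be its gain, and put

$$\Sigma=\{\sigma:\ g(\sigma,\tau)\ge g\text{ for all }\tau\}.$$

This set contains $\sigma_0$. Against any $\sigma\in\Sigma$, the strategy $\tau_0$ is a minimal-gain reply, with gain $g$. By theorem 1 there is a reply optimal to all orders. Its string $v(\sigma)$ solves all the minimizer's equations against $\sigma$.

Fix $r$, and choose $\sigma\in\Sigma$ for which the truncation $V_r(\sigma)$ of $v(\sigma)$ is $\prec$-maximal. Suppose $V_r(\sigma)$ does not solve $E(r)$. Then some $(i,a)$ has a positive defect sequence through order $r$ for every $k\in K(i,a)$. Substitute $a$ into $\sigma$ to get $\sigma'$.

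For every $\tau$, the defect sequences of $(\sigma',\tau)$ relative to $v(\sigma)$ are positive or zero in all states. In state $i$ they do not vanish through order $r$. As in lemma 2(b), lemma 1 gives $V_r(\sigma)\prec V_r(\sigma',\tau)$ for every $\tau$. Hence $\sigma'\in\Sigma$ and $V_r(\sigma)\prec V_r(\sigma')$, contradicting maximality. □

## 7. SUMMARY

With finitely many states, compact action sets and continuous data, the nested equations of order $r$ are solvable exactly when policies optimal to order $r-1$ exist and their biases of order $r$ are bounded above. The bound can fail only if those policies differ in their number of subchains. For almost every state-dependent shift of the rewards the maximal-gain policies do not differ in this way, and the existence of one of them then settles all orders at once. The criterion and its almost-everywhere form carry over to max-min problems with finitely many actions for the maximizer.

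Solvability for every continuous reward is equivalent, at order $0$, to a gap in the probabilities of leaving the maximal end components. At each higher order it is equivalent to continuity of the number of subchains. In discrete time with $N\ge2$ states, a policy optimal to order $N-2$ guarantees solvability at all orders, and no lower order does.
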